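# The Price of Faster Born-Again Trees: A Sharp Approximation Threshold under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A born-again tree is a smallest decision tree with the same decision function as a given tree ensemble. If the ensemble divides each of $p$ features into at most $m$ ranges, dynamic programming finds such a tree by solving at most $R^p$ subproblems, where $R=m(m+1)/2$. We ask how much optimality must be given up to run exponentially faster. Assuming the Strong Exponential Time Hypothesis (SETH), we prove for every fixed $m\ge2$ that no algorithm with a base smaller than $R$ approximates the minimum number of leaves within a factor $2^{o(p)}$, or the minimum depth within an additive $o(p)$. This holds for two classes, and also when the decision function is given as a complete table. The threshold is sharp: for every $\gamma>0$, a smaller base suffices for a factor $2^{\gamma p}$, or for an additive error $\gamma p$. In particular, under SETH, approximating the decision tree size of a Boolean function within $N^{o(1)}$ from its $N$-bit truth table has optimal time exponent $\log_23$.

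## 1. Introduction

A tree ensemble is easier to inspect once it has been rewritten as a single tree. Vidal, Pacheco and Schiffer (2020) studied the exact form of this task, in which the new tree must be *faithful*, that is, agree with the ensemble on the whole feature space. They proved that finding a smallest faithful tree is NP-hard and gave a dynamic programming (DP) algorithm. As future work, they called for optimal algorithms that scale further and for fast, accurate heuristics.

Their analysis involves two counts. The split levels of the ensemble form a grid of *cells*, and a box of cells is a *region*. With $m$ ranges per feature, there are $m^p$ cells and $R^p$ regions, where

$$R=\frac{m(m+1)}2 .$$

Visiting the cells is enough to build some faithful tree. To build a smallest one, the DP may visit every region, and for large $m$ this almost squares the effort. NP-hardness does not explain the extra cost, since checking faithfulness is already intractable. We therefore study the following problem.

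**Problem 1 (Approximate born-again tree).** We are given an ensemble $\mathcal T$ of encoding length $|\mathcal T|$, with $p$ features and at most $m-1$ split levels per feature. Approximate the minimum number of leaves $L$, or the minimum depth $D$, of a faithful tree.

Our main result holds even if the algorithm only returns an upper estimate of the optimal value.

**Theorem 1.** *Assume SETH. For all $m\ge2$, $0<\varepsilon<1$ and $r\ge1$, there is $\gamma>0$ such that no algorithm running in time $O((R-\varepsilon)^p|\mathcal T|^r)$ approximates $L$ within a factor $2^{\gamma p}$, or $D$ within an additive $\gamma p$. This holds for two classes and equal tree weights, and even if the algorithm also receives the class of every cell. For $L$, it holds for ensembles of a single tree.*

Thus a factor $2$, or even $2^{\sqrt p}$, on the number of leaves needs the same exponential base as exact optimization. Since $D\le p\lceil\log_2m\rceil$, the theorem also excludes some constant factor larger than one for the depth. Our second result is an unconditional converse.

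**Theorem 2.** *Let $\bar R=\min\{R-1,\,2m\lceil\log_2m\rceil\}$ and let $t\in\{0,\dots,p\}$. In time $\bar R^{\,t}R^{\,p-t}\operatorname{poly}(|\mathcal T|,p,m)$, one can find a faithful tree with at most $2^tL$ leaves, and a faithful tree of depth at most $D+t\lceil\log_2m\rceil$.*

Taking $t=\lfloor\gamma p/\lceil\log_2m\rceil\rfloor$ lowers the base for every $\gamma>0$. Moreover, for large fixed $m$, the choice $t=p$ gives a factor $2^p$ in time close to linear in the number of cells. Under SETH, a factor $2^{o(p)}$ needs time close to quadratic.

### 1.1. State of the Art

**Faithful compression.** Breiman and Shang (1996) introduced born-again trees without a faithfulness guarantee. The exact DP of Vidal et al. (2020) uses bounds and binary search to skip regions, but its worst-case bound remains proportional to their number. More recently, McTavish et al. (2026) used sparsest equivalent trees to compress collections of trees.

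**Optimal decision trees.** Closely related recursions are used to learn optimal trees from data (Nijssen and Fromont, 2007). For a Boolean truth table, they give the $O(N^{1.585}\log N)$ algorithm of Guijarro et al. (1999); see also Aaronson (2003). For $n$ samples with at most $m$ values per feature, Kobourov et al. (2022) obtain time $O(m^{2p}pn)$.

**Lower bounds.** Sieling (2008) showed that minimizing a given tree is hard to approximate within any constant. Koch et al. (2022, 2024) proved superpolynomial lower bounds and inapproximability results for learning trees. Loff and Milovanov (2025) showed that computing the optimal depth is PSPACE-hard from a circuit and $\mathrm{NC}^1$-hard from a truth table. Under the Exponential Time Hypothesis, Kobourov et al. (2022) excluded time $f(p)\,n^{o(p/\log p)}$. Komusiewicz et al. (2023) gave conditionally tight exponential bounds in the number of samples.

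**Summary.** These results establish intractability. They do not identify the exponential base in the number of features, nor say whether approximation can lower it.

### 1.2. Contributions

Our contribution is threefold. First, under SETH, we show that the number of regions gives the optimal base for every fixed $m$, for both size metrics, and for every approximation guarantee below the threshold of Theorem 1. Second, we give a general construction that turns a choice among many classifiers into a single classifier, using few additional features. Third, we give the approximation algorithm that makes the threshold sharp. Complete proofs appear in the supplementary material.

## 2. Fundamentals

**Regions and trees.** We identify the cells with $[m]^p$, where $[m]=\{1,\dots,m\}$. Splits at other levels than those of the ensemble never help. A region is a product $X=\prod_jX_j$ of nonempty integer intervals. A split, also called a *query*, divides one interval into two nonempty *sides*. For a function $f$ on the cells, $D(f)$ and $L(f)$ are the minimum depth and number of leaves of a tree on whose leaves $f$ is constant. A *bit* is a feature with a single split level. The *distance* between two regions is the number of features on which their intervals differ. Logarithms are in base two.

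**Families.** Let $\mathcal F$ be a finite family of $\{0,1\}$-valued functions on a common grid. A tree *resolves* $\mathcal F$ if, on each leaf, at least one member of $\mathcal F$ is constant. We write $D(\mathcal F)$ and $L(\mathcal F)$ for the corresponding minima. The tree resolves $\mathcal F$ *within* $\lambda$ if, in addition, every member has a tree of depth at most $\lambda$ on every leaf.

**Hypothesis.** SETH (Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$. All algorithms in this paper are deterministic.

## 3. Methodology

Theorem 1 follows from an unconditional reduction.

**Theorem 3.** *For all $m\ge2$, $k\ge4$ and $\xi>0$, there is $\gamma>0$ with the following property. For either metric, given a $k$-CNF formula $\varphi$ with $n$ variables, $n$ sufficiently large, one can construct in time $2^{\xi n}$ a number $\theta$ and a two-class, equal-weight instance of Problem 1 with $p=\Theta(n)$ and $R^p\le2^{(1+\xi)n}$, such that:*

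- *(Leaves) $L\le\theta$ if $\varphi$ is satisfiable, and $L>2^{\gamma p}\theta$ otherwise. The ensemble is a single tree.*
- *(Depth) $D\le\theta$ if $\varphi$ is satisfiable, and $D>\theta+\gamma p$ otherwise.*

There are too few cells to represent all truth assignments, so an assignment must be stored in both endpoints of the intervals of a region. This creates the main difficulty. A subregion is never harder to classify than the region containing it. A tree could therefore split further and reach a small region that lies inside the encodings of many conflicting assignments. We must make such splits expensive while keeping a cheap route to every encoding.

### 3.1. Encoding Assignments as Regions

We group variables to change the exponential base, as in Lokshtanov et al. (2011). Fix a small $\delta>0$ and a power of two $g\ge k/\delta$. The *main features* $x=(x^1,\dots,x^g)$ form $g$ groups of $G$ features, where $R$ divides $G$. A region of one group is *balanced* if each of the $R$ intervals occurs $h=G/R$ times.

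There are at least $R^G/(G+1)^R$ balanced regions. At most $2^{H(\delta)G}R^{\delta G}$ regions lie within distance $\delta G$ of a given one, where $H$ is the binary entropy. For large $G$, greedy selection therefore yields at least $R^{(1-\delta')G}$ balanced regions at pairwise distance at least $\delta G$, where $\delta'=2\delta+H(\delta)$.

Let $G$ be the least multiple of $R$ with $R^{(1-\delta')G}\ge2^{\lceil n/g\rceil}$. We give each group at most $\lceil n/g\rceil$ variables of $\varphi$, and represent their assignments by distinct selected regions, called *codewords*. From now on, $n$ is large and $O(\cdot)$ hides constants that depend only on $m$.

**Checks.** A *check* is a tuple $\chi\in[g]^k$. A *certificate* for $\chi$ gives a codeword to each group in $\chi$, so that every clause with all its variables in these groups is satisfied. We add $\kappa=k\log g$ strings of $Y$ bits, denoted together by $y$. The parities of the strings spell a check $\chi(y)$. While fewer than $Y$ of these bits are fixed, every check remains possible.

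**Rules.** A *rule* $\rho$ has a *window* $\mathcal W_\rho$ of at most $k$ groups, a region $Z_\rho$ that restricts only these groups, and an integer weight $0\le w_\rho\le W$. There are two kinds.

- An *exit rule* covers $(x,y)$ if $x\in Z_\rho$.
- A *final rule* for $\chi$ has the groups of $\chi$ as its window. It covers $(x,y)$ if $x\in Z_\rho$ and $\chi(y)=\chi$. It is *$E$-accurate* if, for some certificate for $\chi$, the region $Z_\rho$ is within distance $E$ of the codeword in each group of $\chi$.

Using $W$ further bits $u$, define

$$H_\rho(x,y,u)=\begin{cases}u_1\oplus\dots\oplus u_{w_\rho}&\text{if $\rho$ covers }(x,y),\\ u_1\oplus\dots\oplus u_W&\text{otherwise.}\end{cases}$$

The following property is immediate.

> **(P)** If $H_\rho$ is constant on a leaf, then $u_1,\dots,u_{w_\rho}$ are fixed there. Moreover, either $\rho$ covers the whole leaf or all $W$ bits of $u$ are fixed.

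### 3.2. From a Family to One Classifier

The next theorem lets each leaf choose its own rule. It matters that the number of new bits depends on the sum of $\lambda$ and $\log|\mathcal F|$, since their product would be too large.

**Theorem 4.** *Let $\lambda\ge1$ be an integer and $M=80(\lambda+\lceil\log|\mathcal F|\rceil)$. In time $2^{O(M)}$, one can assign to each $z\in\{0,1\}^{21M}$ a bit $\pi(z)$ and a member $F_z\in\mathcal F$ such that $f(\cdot,z)=\pi(z)\oplus F_z(\cdot)$ satisfies*

$$D(f)\ge D(\mathcal F)+7M,\qquad L(f)\ge80^ML(\mathcal F).$$

*Conversely, if a tree of depth $d$ with $\ell$ leaves resolves $\mathcal F$ within $\lambda$, then $D(f)\le d+7M$ and $L(f)\le2\cdot80^M\ell$.*

The proof combines an error-correcting code with the well-known five-piece partition of the 3-cube that no tree realizes (see Savický, 2002, for separations of this kind). Attaching private bits to each piece resembles the cheat sheets of Aaronson et al. (2016). Loff and Milovanov (2025) also simulate a player's choices by query gadgets.

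### 3.3. Number of Leaves

In the next two theorems, $\Gamma=\lfloor\eta G\rfloor$ for a sufficiently small constant $\eta>0$ that depends on $m,k,\delta,g$.

**Theorem 5.** *In time $2^{O(kG)}$, one can construct a number $\Lambda$ and a set of rules with $\kappa Y+W=O(kG)$, such that $\mathcal F=\{H_\rho\}$ has the following property. If $\varphi$ is satisfiable, a tree with at most $4mg\Lambda$ leaves resolves $\mathcal F$ within $3kG$. Otherwise, $L(\mathcal F)>2^\Gamma\Lambda$.*

The intended tree sets interval endpoints in stages. It takes an exit when too many answers in a stage leave the intended region. The number of exits behaves like a binomial coefficient, which grows exponentially if the stage is prolonged by a small fraction. Every small tree therefore has a node that is not split much further than an encoding and has no exit below it. We find this node by a walk in the spirit of the games of Pudlák and Impagliazzo (2000).

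### 3.4. Depth

For the depth, we add a background task that becomes one query cheaper with each intended split. Let $B(x^i)=1$ if an even number of features in group $i$ take a value in $\{1,m\}\setminus\{2\}$, and $B(x^i)=0$ otherwise. Put

$$F_\rho=H_\rho\oplus\bigwedge_{i\notin\mathcal W_\rho}B(x^i).$$

**Theorem 6.** *In time $2^{O(kG)}$, one can construct a number $\Delta$ and a set of rules with $\kappa Y+W=O(kG)$, such that $\mathcal F=\{F_\rho\}$ has the following property. If $\varphi$ is satisfiable, a tree of depth at most $\Delta$ resolves $\mathcal F$ within $7kG$. Otherwise, $D(\mathcal F)\ge\Delta+\Gamma$.*

## 4. Approximate Born-Again Trees

Define the *level* of the threshold between $l$ and $l+1$ as the exponent of $2$ in $l$. An interval with at least two values contains a unique threshold of highest level, its *pivot*. The two sides of the pivot are the *halves* of the interval, and a singleton is its own half. An interval is *canonical* if it is a half of some interval. This decomposition is classical for range queries (Alon and Schieber, 1987). Restricting a tree DP to special intervals follows the idea of dyadic CART (Donoho, 1997).

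The algorithm of Theorem 2 has two steps.

1. Split each of the first $t$ features at the pivot of $[m]$.
2. On each resulting region, run the DP of Vidal et al. (2020) over all splits whose two sides are *admissible*, meaning that at most one of their first $t$ intervals is not canonical. Their binary search and bounding rules are not used.

## 5. Conclusions

Under SETH, the number of regions governs the worst-case cost of born-again trees for every fixed $m$. A smaller exponential base requires an exponential loss in the number of leaves, or a linear loss in depth, and any such loss is sufficient.

These are worst-case statements for a growing number of features. The hard ensembles contain large trees, and the constant $\gamma$ is very small. It remains to determine the exact trade-off between base and approximation factor, and to decide whether ensembles of shallow trees admit a smaller base.

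## Supplementary Material – Proofs

A *half-line* is a *lower* interval $[1,v]$ with $v<m$, or an *upper* interval $[v,m]$ with $v>1$. For an interval $J$ and a region $X^i$ of one group, $N_J(X^i)$ counts the features whose interval lies in $J$. All balanced regions have the same count, denoted by $q_J$.

**Lemma 1 (Products).** *Consider several grids, each with a class of accepted regions that includes all cells. Let $D_\nu(X_\nu)$ and $L_\nu(X_\nu)$ be the minimum depth and number of leaves of a tree that divides a region $X_\nu$ of grid $\nu$ into accepted regions. A tree on $\prod_\nu X_\nu$ whose leaves are accepted in every factor has depth at least $\sum_\nu D_\nu(X_\nu)$ and at least $\prod_\nu L_\nu(X_\nu)$ leaves.*

*Proof.* The claim is clear for a single leaf. If the root splits $X_\nu$ into $X'$ and $X''$, then $D_\nu(X_\nu)\le1+\max\{D_\nu(X'),D_\nu(X'')\}$ and $L_\nu(X_\nu)\le L_\nu(X')+L_\nu(X'')$. Apply induction to the two subtrees. ∎

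**Lemma 2 (Averaging).** *Let a tree have $\ell$ leaves, let $u$ be a set of bits, and let $\operatorname{fix}(v)$ count those fixed at leaf $v$. For some value of $u$, the leaves consistent with it satisfy $\sum_v2^{\operatorname{fix}(v)}\le\ell$. They are the leaves of a tree on the other features.*

*Proof.* For uniformly random $u$, the sum has expectation $\ell$. Contracting the queries on $u$ gives the restricted tree. ∎

**Lemma 3 (Decoding).** *Suppose that $\varphi$ is unsatisfiable. Let $X$ be a region of the main features with $N_J(X^i)\le q_J+E$ for all groups $i$ and half-lines $J$. Then some check $\chi$ has the following property. If a region $X'\subseteq X$ lies in the region of an $E$-accurate final rule for $\chi$, then $X'$ and $X$ are at distance at least $\delta G/(12m)-E$ in some group of $\chi$.*

*Proof.* At most one codeword is at distance less than $\delta G/2$ from $X^i$. Assign the variables of group $i$ according to it, or arbitrarily if there is none. Some clause is false. Let $\chi$ contain its groups. The certificate of the rule must then use, in some group $i$, a codeword $\sigma$ at distance at least $\delta G/2$ from $X^i$.

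Let $\omega$ be the distance between $X'$ and $X$ in this group. For a half-line $J$, compare the sets $\{j:\sigma_j\subseteq J\}$ and $\{j:X'_j\subseteq J\}$. The first has $q_J$ elements, of which at most $E$ are missing from the second. The second has at most $q_J+E+\omega$ elements. Their symmetric difference thus has size at most $3E+\omega$. An interval is determined by the half-lines containing it, so

$$\delta G/2\le2(m-1)(3E+\omega)+\omega\le6m(E+\omega).\qquad∎$$

### Proof of Theorem 4

**One gadget.** Partition the values of three *address bits* into the pieces

$$P_0={*}01,\qquad P_1=1{*}0,\qquad P_2=01{*},\qquad000,\qquad111.$$

Give each of $P_0,P_1,P_2$ four private bits, and each of the two points three private bits. This makes 21 bits. The gadget outputs the parity of the private bits of the addressed piece. A region is *settled* if the private bits of every piece that it meets are fixed.

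A tree with settled leaves has depth at least 7 and at least 80 leaves. To see this, fix the private bits by Lemma 2. If a remaining leaf meets two pieces, it meets some $P_a$ and another piece. It then fixes at least seven private bits, which gives both bounds. Otherwise, the restricted tree refines the partition, and its root splits some $P_a$ into two points. Each of these points needs three address queries and four private queries. The sum in Lemma 2 is at least $4\cdot16+2\cdot8=80$.

Both bounds are attained. Query the first address bit. If it is 0, query the second, and otherwise query the third. Query the remaining address bit only if the piece is still unknown, and then query the private bits of the piece. This tree $T_0$ has 32 leaves of depth 7 in $P_0$. Its other 48 leaves have depth 6, and 16 of them lie in $P_1$. A cyclic shift of the address bits gives a tree $T_1$ with the same properties, with $P_0$ and $P_1$ exchanged.

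**Construction.** Take $M$ gadgets, and let $\pi(z)$ be the parity of their outputs. Greedily label the members of $\mathcal F$ by words of $\{0,1\}^M$ at pairwise distance at least $M/4$. This is possible because $2^{(1-H(1/4))M}\ge|\mathcal F|$. For a word $w$, let $\operatorname{mis}(w)$ count the gadgets $\nu$ whose addressed piece is not $P_{w_\nu}$. Let $F_z$ be the first member whose word minimizes this count.

**Lower bounds.** Suppose that $f$ is constant on a region. Fixing $z$ shows that some member of $\mathcal F$ is constant on its first factor. Every gadget is settled, since flipping a private bit of an addressed piece changes $\pi$ but not $F_z$. Lemma 1 gives both bounds.

**Upper bounds.** At a leaf of the given tree, let $w$ label a constant member. Run $T_{w_\nu}$ on each gadget $\nu$. This creates $80^M$ leaves, each at additional depth $7M-\operatorname{mis}(w)$, and determines $\pi(z)$ and $F_z$. If $F_z$ has label $w$, stop. Otherwise, evaluate $F_z$ with at most $\lambda$ further queries.

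In the second case, some label $w'\ne w$ has $\operatorname{mis}(w')\le\operatorname{mis}(w)$. As $\operatorname{mis}(w)+\operatorname{mis}(w')\ge M/4$, we get $\operatorname{mis}(w)\ge M/8\ge\lambda$. This proves the depth bound.

For a uniformly random one of the $80^M$ leaves, the gadgets are independent. Hence, for each $w'\ne w$,

$$\Pr[\operatorname{mis}(w')\le\operatorname{mis}(w)]\le\mathbb E\,\sqrt2^{\,\operatorname{mis}(w)-\operatorname{mis}(w')}\le\Big(\tfrac{0.4}{\sqrt2}+0.2\sqrt2+0.4\Big)^{M/4}\le2^{-M/80}.$$

By the union bound, at most a fraction $2^{-\lambda}$ of the leaves need further queries. Each of them yields at most $2^\lambda$ leaves, so the total at most doubles. ∎

### Proof of Theorem 5

**Stages.** There are $Q=2(m-1)g$ stages. For each group in turn, they run through the half-lines

$$[1,1],\,[1,2],\dots,[1,m-1],\quad[m,m],\,[m-1,m],\dots,[2,m].$$

Stage $s$ has a half-line $J_s$ with complement $K_s$, and its counts refer to its own group. Let $n_s$ be the number of intervals of a balanced region with right endpoint $v$ if $J_s=[1,v]$, or with left endpoint $v$ if $J_s=[v,m]$. Then $q_{J_s}$ is the sum of $n_{s'}$ over the stages $s'\le s$ with the same group and direction. Put $o_s=0$ if $J_s$ is lower, and $o_s=q_{K_s}$ if $J_s$ is upper.

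**Parameters.** Write $C(\alpha,\beta)=\binom{\alpha+\beta}{\alpha}$. Starting from $E_0=\Gamma$ and $A_0=1$, define

$$\begin{aligned}d_s&=\big\lceil(72E_{s-1}G^2)^{1/3}\big\rceil,\\ A_s&=A_{s-1}\,C(n_s,\,d_s+E_{s-1}),\\ E_s&=E_{s-1}+2d_s+\Gamma+\lceil\log A_s\rceil+1.\end{aligned}$$

Let $Y=E_Q+1$, $\Lambda=2^{\kappa Y}A_Q$ and $W=\Gamma+\lceil\log\Lambda\rceil+1$.

We have $n_s\le G$ and $\log C(G,xG)\le xG\log(e(1+x)/x)$. Induction over the constantly many stages shows that $\limsup_{G\to\infty}W/G$ tends to 0 with $\eta$. Choose $\eta$ so that $24mW\le\delta G$ for large $G$. In particular, $d_s\le E_s<W\le G$.

We will use the inequality

$$2^\Gamma A_s<C(n_s+d_s,\;d_s-E_{s-1}-1).\tag{1}$$

To prove it, write $E=E_{s-1}$, $d=d_s$ and $\beta=d-E-1$. From $d^3\ge72EG^2$ and $d\le G$, we get $d\ge72E$ and thus $\beta\ge d/2$. Now

$$\frac{C(n_s+d,\beta)}{C(n_s,\beta)}=\prod_{l=1}^{\beta}\Big(1+\frac d{n_s+l}\Big)\ge\Big(1+\frac d{2G}\Big)^{d/2}\ge2^{d^2/(4G)}.$$

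On the other hand, $2^\Gamma A_{s-1}\le2^E$ gives

$$\frac{2^\Gamma A_s}{C(n_s,\beta)}\le2^E\prod_{l=\beta+1}^{d+E}\Big(1+\frac{n_s}l\Big)\le\Big(\frac{6G}d\Big)^{3E}<2^{18EG/d}\le2^{d^2/(4G)}.$$

**Rules.** The exit rules of stage $s$ are all regions $Z$ of its group with $N_{K_s}(Z)\ge o_s+d_s$. They have weight $\lceil\log(\Lambda/A_s)\rceil$. We also include all $E_Q$-accurate final rules, with weight 0. These rules can be listed in time $2^{O(kG)}$. Every $H_\rho$ has depth at most $2kG+\kappa Y+W\le3kG$, so every resolving tree resolves $\mathcal F$ within $3kG$.

**Satisfiable case.** Fix the codewords of a satisfying assignment. In stage $s$, consider the $n_s$ features whose codeword interval has the endpoint associated with the stage. Split each between $J_s$ and $K_s$. A feature *deviates* if the answer is $K_s$, and is skipped from then on. Stop as soon as $d_s+E_{s-1}$ features have deviated in this stage.

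By induction, at most $E_s$ features have deviated by the end of stage $s$. Each stop is covered by an exit rule. For lower $J_s$, this is clear. For upper $J_s$, at least $o_s-E_{s-1}$ other features already lay in $K_s$ when the stage began.

On any path, stage $s$ has at most $n_s$ answers $J_s$ and at most $d_s+E_{s-1}$ answers $K_s$. By Pascal's identity, at most $A_s$ nodes stop in or complete stage $s$. After the last stage, query all of $y$. This gives at most $\Lambda$ nodes, each covered by a final rule. Finally, at every node covered by a rule $\rho$ in this way, query $u_1,\dots,u_{w_\rho}$. The tree has at most $(2Q+1)\Lambda\le4mg\Lambda$ leaves.

**Unsatisfiable case.** Suppose that a resolving tree has at most $2^\Gamma\Lambda<2^W$ leaves. Fix $u$ by Lemma 2. By (P), each remaining leaf can be labeled with a rule $\rho$ that covers it, with $\sum2^{w_\rho}\le2^\Gamma\Lambda$. Hence at most $2^\Gamma A_s$ leaves are labeled with exits of stage $s$.

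We walk down this restricted tree, calling some moves *regular*. We prove by induction that stage $s$ of the walk ends at a node whose subtree has no exit of stages $1,\dots,s$, after at most $E_s$ irregular moves in total.

In stage $s$, a split is *risky* if one child has a larger value of $N_{K_s}$ than its parent. At most one child does, and we call the other child *safe*. The regular moves of the stage are its first $n_s$ moves to a safe child.

For $J_s=[1,v]$, a safe move keeps the left endpoint, and the right endpoint stays at least $v$. The upper case is symmetric. A regular move of stage $s$ can therefore increase $N_{J_{s'}}$ only if $s\le s'$ and the two stages have the same group and direction. Consequently, after at most $E$ irregular moves, the current region $X$ satisfies

$$N_J(X^i)\le q_J+E\quad\text{for all groups $i$ and half-lines $J$.}\tag{2}$$

The term $q_J$ can be dropped if no stage with that group and direction has begun. In both cases, $N_{K_s}\le o_s+E_{s-1}$ at the start of stage $s$.

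Let $\mu$ be the number of stage-$s$ exits in the current subtree. We maintain $\mu<C(\alpha,\beta)$, starting from $\alpha=n_s+d_s$ and $\beta=d_s-E_{s-1}-1$. This holds initially by (1). While $\mu\ge1$, we have $\alpha,\beta\ge1$, and we proceed as follows.

- At a risky split, Pascal's identity shows that the safe child has fewer than $C(\alpha-1,\beta)$ such exits, or the other child has fewer than $C(\alpha,\beta-1)$. Move accordingly, and decrease $\alpha$ or $\beta$.
- At any other split, move to a child with at most $\mu/2$ such exits.

Throughout, $N_{K_s}<o_s+d_s$. The current node is therefore not itself a stage-$s$ exit, so it is internal whenever $\mu\ge1$. The stage ends when $\mu=0$. It has at most $2d_s$ irregular moves at risky splits, and at most $\Gamma+\log A_s+1$ other irregular moves. This completes the induction.

After stage $Q$, the current subtree contains only final rules, and (2) holds with $E=E_Q$. Let $\chi$ be the check given by Lemma 3. Queries on $y$ were irregular, so fewer than $Y$ have occurred. Choose a consistent $y$ with $\chi(y)=\chi$.

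Continue the walk, following this $y$ and moving to a child with at most half of the leaves at each split on a main feature. After at most $W$ such splits, we reach a leaf covered by a final rule for $\chi$. But $W<\delta G/(12m)-E_Q$, which contradicts Lemma 3. ∎

### Proof of Theorem 6

**Background cost.** Call the thresholds $1|2$ and $(m-1)|m$ *outer*. They coincide if $m=2$. Let $c(I)$ count the outer thresholds inside an interval $I$, let $c_0=c([m])\in\{1,2\}$, and extend $c$ to regions by summation. The function $B$ is constant on a region $X^i$ exactly when $c(X^i)=0$, and $c(X^i)$ queries suffice to evaluate it.

An answer that lowers $c$ by two is a *loss*. This happens only when $m\ge3$ and $[m]$ becomes $\{1\}$ or $\{m\}$, hence at most once per feature. Every split has a side that is not a loss.

**Stages.** Every interval can be reached from $[m]$ by a *route* of splits that each lower $c$ by exactly one. At most one split is needed unless $m\ge3$ and $c(I)=0$. In that case, reach $\{1\}$ through $[1,2]$, reach $\{m\}$ through $[m-1,m]$, and reach any other $[a,b]$ through $[a,m]$.

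For each group in turn, each interval, and each step of its route in order, create a stage. In a stage, the step divides an interval $I$ into the intended side $J$ and the other side $K$. In the *ideal run*, the stage replaces $h$ copies of $I$ by $J$. A group then becomes balanced after $T$ queries, where $2G/3\le T\le c_0G$. It always retains at least $h$ copies of $[m]$.

Let $Q$ be the total number of stages, and set

$$E_s=40^s\Gamma,\quad d_s=10E_{s-1},\quad Y=E_Q+1,\quad W=(2k+2)G,\quad\Delta=c_0gG+\kappa Y+E_Q.$$

Choose $\eta$ so that $60m\kappa Y\le\delta h$ for large $G$.

For stage $s$, we use three counts on its group:

$$a_s=N_J,\qquad b_s=N_K,\qquad e_s=\#\{j:X_j\not\supseteq I\}.$$

Each of $a_s$, $b_s$, $a_s+b_s$ and $e_s$ is nondecreasing as the region shrinks, and grows by at most one per query. A superscript 0 denotes the value in the ideal run at the start of stage $s$. A region *passes* stage $s$ if $a_s\ge a_s^0+h-d_s-E_{s-1}$.

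**Rules.** Let stage $s$ belong to group $i$, let $0\le t\le h$, and write $E=E_{s-1}$. Group indices outside $[g]$ are ignored. We create an exit rule for every region that restricts only groups $i-1$ and $i$, passes all their stages before $s$, and satisfies

$$b_s\ge b_s^0+d_s-E,\qquad a_s+b_s\ge a_s^0+b_s^0+t-E,\qquad e_s\ge e_s^0+t-E.\tag{3}$$

Its window is $\mathcal W=\{i-1,i,i+1,i+2\}$. Let $t_0$ be $h$ times the number of stages before $s$ in groups $i-1$ and $i$. The weight of the rule is

$$w=c_0G|\mathcal W|-t_0-t+\kappa Y+E_Q-E.\tag{4}$$

We also include every $E_Q$-accurate final rule whose region passes all stages of the groups in its window, with weight $(c_0G-T)|\mathcal W|$. All weights lie in $[0,W]$, and the rules can be listed in time $2^{O(kG)}$.

**Satisfiable case.** Follow the ideal run towards the codewords of a satisfying assignment. A feature deviates if an answer is $K$, and is skipped from then on. Stop as soon as $d_s$ features have deviated in stage $s$.

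At most $E_{s-1}$ features deviate before stage $s$, and all features that have not deviated agree with the ideal run. Hence every completed stage is passed. If we stop at the $t$-th feature of stage $s$, counting skipped features, then (3) holds and an exit rule covers the node. If all stages are completed, query $y$. A final rule then covers each resulting node.

At a node covered by $\rho$ in this way, evaluate $B$ on each group outside $\mathcal W_\rho$ and query $u_1,\dots,u_{w_\rho}$. This makes $F_\rho$ constant. A feature outside the window receives at most $c_0$ queries in total, plus one if it deviated. At an exit, the depth is therefore at most

$$c_0G(g-|\mathcal W|)+E_{s-1}+t_0+t+w=\Delta .$$

At a final rule, it is at most $c_0G(g-|\mathcal W|)+E_Q+T|\mathcal W|+\kappa Y+w=\Delta$. Any other member of $\mathcal F$ can then be evaluated with at most $4kG+\kappa Y+W\le7kG$ queries.

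**Unsatisfiable case: the adversary.** Given a resolving tree, we choose a path by answering its queries. We go through the stages in order. Queries on $u$, and initially those on $y$, are answered arbitrarily.

- In groups not yet started, answer according to the point $(2,\dots,2)$. This causes no loss, and $B=1$ at this point.
- In finished groups, choose a side with the larger value of $c$. If both sides make $B$ constant, choose one with $B=1$. This causes no loss.
- In the current group $i$, during stage $s$, a query is *regular* if it splits an interval equal to $I$ into $J$ and $K$. Answer $J$.
- Any other query in group $i$ is *irregular*. It has *type 1* if its interval does not contain $I$. Then choose a side that leaves $a_s$ unchanged; $e_s$ is also unchanged. Otherwise it has *type 2*. Then choose a side contained in neither $J$ nor $K$, which leaves $a_s$ and $b_s$ unchanged. Such a side exists because the query is not regular.

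Let $\tau_s$ count the regular queries of stage $s$. The *waste* of the stage is the number of its irregular queries, plus all queries made so far on $y$ or on group $i+1$. The stage ends as soon as $\tau_s=h$, the waste is at least $2d_s$, or a leaf has been reached. A stage may end without any query. If then

$$\tau_s\ge h-d_s-2E_{s-1}-1,$$

we continue with the next stage. Otherwise, we *block* stage $s$ and start no further stage.

Define the *discrepancy* as the sum of $h-\tau_{s'}$ over the earlier stages, plus the number of non-regular queries made on the current and earlier groups before they were finished. A stage whose waste is already at least $2d_s$ at its start is blocked. An unblocked stage thus increases the discrepancy by at most $2d_s+(d_s+2E_{s-1}+1)$. By induction, the discrepancy is at most $E_{s-1}$ when stage $s$ starts, and at most $E_Q$ if all stages end unblocked.

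For any set of intervals, the number of features of the current group with an interval in that set differs from its ideal value by at most the discrepancy. This holds at the start of each stage and when the group is finished. Since $h>E_Q$, a group still has a feature with interval $[m]$ when it is finished or blocked. Also, fewer than $Y$ bits of $y$ are fixed when the stages end. We complete the strategy in one of two ways.

*If stage $s$ in group $i$ is blocked,* choose a point in the current region of this group that lies outside $J$ in as many features as possible. If necessary, change one feature with interval $[m]$ so that $B=1$. This point has $a_s\le a_s^0+E_{s-1}+\tau_s+1$, so it fails stage $s$. Answer all later queries in group $i$ according to it. Answer those on $y$ according to a value with $\chi(y)=(i,\dots,i)$.

The leaf then fails stage $s$. Each later group contains $(2,\dots,2)$, so it fails its stage with $J=\{1\}$. Hence no final rule, and no exit rule of a stage after $s$, covers the leaf.

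*If no stage is blocked,* let $X^i$ be the region of group $i$ when it was finished. Apply Lemma 3 to $X=\prod_iX^i$ with $E=E_Q$. Answer the queries on $y$ according to a value that spells the resulting check.

In both cases, $B$ takes the value 1 somewhere on each group's part of the leaf. There are at most $E_Q$ losses during the stages, and at most $G$ more after a block.

**Unsatisfiable case: the length of the path.** Let $F_\rho$ be constant on the leaf, and write $\mathcal W=\mathcal W_\rho$. The two terms of $F_\rho$ depend on disjoint features, so both are constant. The conjunction takes the value 1, so $B$ is constant on every group outside $\mathcal W$. These groups have therefore received at least $c_0G(g-|\mathcal W|)$ queries, minus their losses. We show that the depth is at least $\Delta+\Gamma$.

*Case 1: $\rho$ does not cover the leaf.* By (P), the depth is at least

$$c_0G(g-k)-G-E_Q+W\ge c_0gG+G-E_Q\ge\Delta+\Gamma .$$

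*Case 2: $\rho$ is a final rule covering the leaf.* No stage was blocked, and all of $y$ has been queried. The window received at least $T|\mathcal W|-E_Q$ regular queries. By Lemma 3, one of its groups received at least $\delta G/(12m)-E_Q\ge4E_Q$ queries after it was finished. Adding the queries on $u$ and outside the window gives a depth of at least $c_0gG+\kappa Y+2E_Q\ge\Delta+\Gamma$.

*Case 3: $\rho$ is an exit rule covering the leaf,* with stage $s$, group $i$ and parameter $t$. Stage $s$ was started. Write $E=E_{s-1}$.

Suppose first that a stage of a group beyond $i+2$ was started. The window then received at least $t_0+t+2T-E_Q$ regular queries. By (4), the depth is at least

$$\Delta-E+2T-E_Q-(G+E_Q)\ge\Delta+G/3-3E_Q\ge\Delta+\Gamma .$$

Otherwise, all losses outside the window occurred in earlier groups, so there are at most $E$ of them. Let $\omega_0$ count all queries on $y$ and on group $i+1$. Let $\omega_1$ and $\omega_2$ count the irregular queries of types 1 and 2 in stage $s$. Let $\omega_3$ count the queries on group $i$ after stage $s$. Comparing (3) with the counts at the start of the stage gives

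$$\omega_1+\omega_3\ge d_s-2E,\qquad\tau_s+\omega_1+\omega_3\ge t-2E,\qquad\tau_s+\omega_2+\omega_3\ge t-2E.$$

Consider the surplus $S=\tau_s+\omega_0+\omega_1+\omega_2+\omega_3-t$, and the three ways in which the stage can end.

- If $\tau_s=h$, then $S\ge\omega_1+\omega_3\ge d_s-2E$.
- If the waste reached $2d_s$, then $S\ge\omega_0+\max\{\omega_1,\omega_2\}-2E\ge d_s-2E$.
- If a leaf was reached, then $\omega_3=0$ and $S\ge\omega_1-2E\ge d_s-4E$.

Thus $S\ge6E$. The earlier stages of groups $i-1$ and $i$ contribute at least $t_0-E$ further queries. By (4), the depth is at least

$$c_0G(g-|\mathcal W|)-E+(t_0-E)+(t+S)+w=\Delta-3E+S\ge\Delta+\Gamma .\qquad∎$$

### Proof of Theorem 3

Apply Theorem 4, with $\lambda=7kG$, to the family of Theorem 5 or Theorem 6. Then $M=O(kG)$. Since $kG\le\delta gG$, the resulting function $f$ has $p\le(1+O(\delta))gG$ features. By the choice of $G$, a sufficiently small $\delta$ gives $R^p\le2^{(1+\xi)n}$ and $2^{O(kG)}\le2^{\xi n}$ for large $n$.

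For the number of leaves, set $\theta=8mg\cdot80^M\Lambda$. A satisfiable formula gives $L(f)\le\theta$, and an unsatisfiable one gives $L(f)>2^\Gamma\theta/(8mg)$. For the depth, set $\theta=\Delta+7M$. The two cases give $D(f)\le\theta$ and $D(f)\ge\theta+\Gamma$. Since $\Gamma$ is at least a constant fraction of $p$, a suitable $\gamma$ exists.

It remains to express $f$ as an ensemble. Query $z$, which selects a rule $\rho$. Then query $y$ and $u$, and determine all features in $\mathcal W_\rho$. This tree has $2^{O(kG)}$ leaves and computes $\psi=\pi(z)\oplus H_\rho$. For the number of leaves, $f=\psi$, so one tree suffices.

For the depth, take $g-1$ copies of this tree, and one further tree for each group $i$. The latter also reads group $i$. It outputs $\psi\oplus B(x^i)$ if $i\notin\mathcal W_\rho$, and $\psi\oplus1$ otherwise. The majority of these $2g-1$ trees equals $\psi\oplus1$ exactly when $B(x^i)=1$ for all $i\notin\mathcal W_\rho$. It therefore equals $f$. ∎

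### Proof of Theorem 1

Write $R-\varepsilon=R^{1-\varepsilon'}$. We may assume $r\ge2$. Since $m<R-\varepsilon$, the classes of all cells can then be tabulated within the stated time bound.

Choose $\xi>0$ with $(1-\varepsilon')(1+\xi)+r\xi\le1-\varepsilon'/2$. By SETH, there is $k\ge4$ for which $k$-CNF satisfiability has no $O(2^{(1-\varepsilon'/2)n})$ algorithm. Take $\gamma$ from Theorem 3. An approximation algorithm as in Theorem 1 would distinguish the two cases of Theorem 3 in time

$$O\big(R^{(1-\varepsilon')p}\,2^{r\xi n}\big)\le O\big(2^{(1-\varepsilon'/2)n}\big),$$

a contradiction. ∎

### Proof of Theorem 2

Add unused split levels so that each feature has $m$ ranges.

**Running time.** There are $\lceil\log m\rceil$ threshold levels. Lower halves with a common left endpoint end at thresholds of distinct levels, and upper halves behave symmetrically. The interval $[m]$ is not canonical. Hence there are at most $\bar R$ canonical intervals, and at most $(1+tR)\bar R^{\,t}R^{\,p-t}$ admissible regions. These include all cells.

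Every admissible region other than a cell has a split with admissible sides. We use the pivot of its non-canonical interval among the first $t$ features if there is one, and any split otherwise. The DP can therefore decide recursively whether the class is constant on a region, and then optimize over the admissible splits, within the claimed time.

**Quality.** Take an optimal tree. The *fragments* of a node are the at most $2^t$ regions obtained by replacing each of its first $t$ intervals by one of its halves. Step 1 creates the fragments of the root.

Suppose that a node splits $X_j$. Apply this split to each of its fragments that it cuts. If $j>t$, we obtain the fragments of the children. If $j\le t$, a side that straddles the pivot of $X_j$ has the same pivot, so its fragments are already present. Any other side lies within one half of $X_j$. Unless it is a singleton, we split it once more, at its own pivot.

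All regions that arise after Step 1 are admissible, and each original leaf becomes at most $2^t$ leaves. Along any path, the additional splits on one feature, including that of Step 1, have strictly decreasing levels. They add at most $t\lceil\log m\rceil$ to the depth. The DP returns a tree at least as good as this one. ∎
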